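\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fac}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\eqsat}{\mathrm{EqSat}}
\newcommand{\trs}{\mathcal{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\tags}{\mathrm{tags}}
\newcommand{\nm}{\mathrm{name}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xs}{\mathsf{s}}
\newcommand{\xp}{\mathsf{p}}
\newcommand{\xq}{\mathsf{q}}
\newcommand{\xz}{\mathsf{z}}
\newcommand{\xI}{\mathsf{I}}
\newcommand{\xB}{\mathsf{B}}
\newcommand{\xL}{\mathsf{L}}
\newcommand{\xJ}{\mathsf{J}}
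\newcommand{\xE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Termination of equality saturation on all E-graphs\\ is $\Pi_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suciu, Wang, and Zhang proved that one cannot decide whether equality saturation
with a given set of rewrite rules terminates on every finite E-graph, and they
left the exact complexity open. We prove that the problem is $\Pi_2$-complete.
Hardness holds under each of three separate restrictions: to a single left-linear
rule, to a bounded number of string rules over two letters, and to a bounded
number of variable-preserving identities used in both directions. Under the last
two, it holds even for rules known to terminate on every term. Under the first
two, we also show that termination on a given term is R.E.-complete and that
termination on all terms is $\Pi_2$-complete. Finally, we classify the finite
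signatures: over each one, either equality saturation always terminates or
termination on all E-graphs is $\Pi_2$-complete.
\end{abstract}

\section{Introduction}

An E-graph stores a set of ground terms together with a congruence on
them~\cite{nelson}. Equality saturation (EqSat) enlarges an E-graph by applying
rewrite rules until none of them has any effect~\cite{tate,egg}. An optimizer
typically fixes its rules once and runs them on many inputs, so its designer
would like to know that all these runs stop. The input need not be a single
term. It may come with known equalities between ground terms, and then the
initial E-graph may contain cycles.

\begin{exm}\label{ex:intro}
Draw unary function symbols as labeled edges. The rule $\xp\xs\to\xs\xs\xp$ says
that two vertices joined by a path $\xp\xs$ must also be joined by a path
$\xs\xs\xp$. Start from an $\xs$-edge $0\to1$ and a $\xp$-edge $1\to0$. EqSat
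builds an infinite $\xs$-path $0,1,2,\ldots$ with $\xp$-edges $2i+1\to i$. The
path behaves like a queue: each $\xp$-edge points from the place where we write
to the place where we read.

Now start from a $\xp$-edge into a vertex with an $\xs$-loop. EqSat diverges
again, this time because it reads the loop forever. A simulation of a machine
that is to terminate on all E-graphs must rule out every divergence of this
second kind.
\end{exm}

\paragraph{An open problem about termination}
Suciu, Wang, and Zhang~\cite{swz} gave EqSat a fixpoint semantics and studied
three problems. They showed that termination on a given term is R.E.-complete,
and that termination on all terms, $\mathcal{T}_{\forall t}$, is
$\Pi_2$-complete. For termination on all finite E-graphs,
$\mathcal{T}_{\forall G}$, they proved undecidability by a reduction from the
Post correspondence problem. This places $\mathcal{T}_{\forall G}$ between R.E.\
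and $\Pi_2$, and they asked for its exact complexity. In all three of their
reductions, the signature and the number of rules grow with the instance.

\paragraph{Our contribution}
We prove that $\mathcal{T}_{\forall G}$ is $\Pi_2$-complete. After the background
in Section~\ref{sec:background}, we translate in Section~\ref{sec:core} an
increasing Collatz map $g$ into string rules that iterate $g$ on a queue. The key
result is Theorem~\ref{thm:core}: if these rules diverge on \emph{any} finite
graph, however malformed, then $g$ has an infinite trajectory. We show that an
infinite output consists essentially of finitely many rays, each of them written
while another one is read. Some of the rays therefore feed each other in a cycle,
and this cycle yields the trajectory.

Section~\ref{sec:reductions} carries the construction over to three restricted
kinds of rules, and Section~\ref{sec:main} derives the termination theorems.
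\begin{itemize}
\item Suppose the signature has a constant, and either two unary symbols or a
symbol of arity at least two. Then $\mathcal{T}_{\forall G}$ is $\Pi_2$-complete,
and it is hard even for a bounded number of linear rules that terminate on every
term. Over all other signatures EqSat always terminates
(Theorem~\ref{thm:signatures}).
\item Over a suitable fixed signature, all three problems have their full
complexity already for \emph{one left-linear rule}. The same is true for a
bounded number of string rules over two letters (Theorem~\ref{thm:few}).
\item $\mathcal{T}_{\forall G}$ is $\Pi_2$-complete for a bounded number of
variable-preserving identities applied in both directions, which is how EqSat is
used on word problems (Theorem~\ref{thm:identities}).
\end{itemize}

The closest other results concern the chase. All-instance termination of the
Skolem chase is R.E.-complete~\cite{marnette,gm}, because a single critical
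instance decides it. Our theorems show that EqSat has no computable counterpart
of that instance. For the standard chase, it is $\Pi_2$-complete whether every
instance has a terminating sequence~\cite{go}, and $\Pi^1_1$-complete whether all
fair sequences on all instances terminate~\cite{cglt}. These lower bounds do not
transfer through the reductions of~\cite{swz}, which lead from the Skolem chase
to EqSat and from EqSat to the standard chase. Grahne and Onet~\cite{go} handle
cyclic inputs by detecting the cycle and flooding the instance. A left-linear
pattern cannot test that a path returns to its start, and we analyze cyclic
inputs directly.

Several ingredients are borrowed. Encoding counter machines by Collatz maps is
due to Conway~\cite{conway}, and the $\Pi_2$-completeness of the resulting
uniform problems is known~\cite{ks,egh}. Such maps were applied to chase
termination in~\cite{gm,lm}. Computing on a queue goes back to Post's tag
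systems (see~\cite{minsky}). Collecting facts in one distinguished E-class is an
idea from the simulation of the Skolem chase in~\cite{swz}. For ordinary
rewriting, Dauchet~\cite{dauchet} simulated Turing machines with one left-linear
rule. Our single rule works differently, since it has to merge E-classes.

\section{Background}\label{sec:background}

\subsection{E-graphs and equality saturation}

Signatures are finite. An \emph{automaton} is a possibly infinite set of states
with transitions $f(x_1,\ldots,x_n)\to x$, at most one for each choice of
$f,x_1,\ldots,x_n$. Once states are assigned to its variables, a term evaluates
to at most one state. If it does, we call the term \emph{defined} and use it as a
name for that state. An \emph{E-graph} is an automaton in which every state is
the value of a ground term. The E-graph of a ground term has one state for each
distinct subterm. Homomorphisms map states to states and preserve transitions.

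A term rewriting system (TRS) $\trs$ is a finite set of rules $l\to r$ in which
all variables of $r$ occur in $l$. A rule is \emph{left-linear} if no variable is
repeated in $l$, \emph{linear} if none is repeated in $l$ or in $r$, and
\emph{variable-preserving} if $l$ and $r$ have the same variables. For a set
$\mathcal{E}$ of variable-preserving identities, $\Sym(\mathcal{E})$ contains
both orientations of each. A \emph{match} of $l\to r$ is an assignment under
which $l$ is defined. An automaton \emph{satisfies} $\trs$ if in every match $r$
is defined too and has the same value as $l$. A subautomaton consists of some
states and some of the transitions between them. We call it \emph{closed} if it
satisfies $\trs$. Intersections of closed subautomata are closed.

One round of EqSat inserts the right-hand sides of all matches and then restores
determinism by merging states. EqSat \emph{terminates} if some round changes
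nothing. Inputs are always finite. Apart from the computability of a round, we
use only the following.

\begin{fac}[{\cite[Lemma~11, Theorem~19, Corollary~27]{swz}}]\label{fac:swz}
There is at most one homomorphism from one E-graph to another. For a TRS $\trs$
and a finite E-graph $G$, the limit $\eqsat(\trs,G)$ of the rounds is an E-graph
that satisfies $\trs$ and receives a homomorphism from $G$. It maps
homomorphically to every E-graph with these two properties. EqSat terminates on
$G$ exactly when $\eqsat(\trs,G)$ is finite.
\end{fac}

\begin{lem}[Minimality]\label{lem:min}
Let $H=\eqsat(\trs,G)$, and let $M$ be an automaton that satisfies $\trs$ and
receives a homomorphism from $G$. Then there is a homomorphism $H\to M$, and
every homomorphism $M\to H$ is onto on states and transitions. In particular, no
proper closed subautomaton of $H$ contains the image of $G$.
\end{lem}

\begin{proof}
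The values of ground terms in $M$ form an E-graph that satisfies $\trs$ and
contains the image of $G$. This gives $H\to M$. Any composite $H\to M\to H$ is
the identity, by uniqueness.
\end{proof}

\subsection{String rules and graphs}

A \emph{graph} is an automaton over an alphabet $A$ of unary symbols, and we speak
of its vertices and edges. We write words in path order, so that
$x\cdot a_1\cdots a_n$ means $a_n(\cdots a_1(x)\cdots)$. The \emph{string rule}
$u\to v$ is the rule $x\cdot u\to x\cdot v$. The \emph{path} $w$ is the graph on
$|w|+1$ vertices that spells $w$ from its root. The \emph{cycle} $w$ is obtained
from it by identifying the two ends.

For a finite graph $K$, we define $\eqsat(\trs,K)$ by naming each vertex with a
fresh constant. Lemma~\ref{lem:min} then applies to graphs, for homomorphisms
that commute with the maps from $K$.

\begin{dfn}
A set $\trs$ of string rules is \emph{locally finite} if, in every graph that
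satisfies $\trs$, each finite subgraph is contained in a finite closed subgraph.
\end{dfn}

If $\trs$ is locally finite, then $\eqsat(\trs,K)$ is finite for every finite
$K$, by Lemma~\ref{lem:min}.

\subsection{Collatz maps}

A \emph{Collatz map} has a modulus $d\ge1$, a set $D\subseteq\{0,\ldots,d-1\}$,
and integers $a_r\ge1$ and $b_r\ge0$ for $r\in D$. It is the partial function on
$\N$ given by
\[ g(dm+r)=a_rm+b_r \qquad (m\ge0,\ r\in D). \]
We require throughout that $g$ is \emph{increasing}, meaning that $g(n)>n$
whenever $g(n)$ is defined. A number has an \emph{infinite trajectory} if all its
iterates are defined. The map is \emph{mortal} if there is no such number.

Let $\varphi_e$ be the $e$-th partial computable function. Totality of
$\varphi_e$ is $\Pi_2$-complete~\cite{rogers}. We need the following variant of
the results of~\cite{ks,egh}, in which the modulus is fixed. A proof is given in
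Appendix~\ref{app:collatz}.

\begin{lem}\label{lem:collatz}
There are fixed $d$ and $D$, and an algorithm that turns $e$ into a Collatz map
$g_e$ with these parameters, such that $g_e$ is mortal if and only if $\varphi_e$
is total. If $\varphi_e(0)$ is undefined, then $0$ has an infinite trajectory
under $g_e$.
\end{lem}

\section{Collatz maps and equality saturation}\label{sec:core}

\subsection{The rules}

Fix a Collatz map $g$. The alphabet contains a successor $\xs$, a pointer $\xp$,
its inverse $\xq$, and the \emph{labels} $\xI,\xB,\xL_0,\ldots,\xL_{d-1}$. We
abbreviate $\one=\xI\xs$ and $\#=\xB\xs$, and we store a number $n$ as the
\emph{block} $\one^n\#$. The system $\trs_g$ has the following rules.
\begin{align}
&X\to\varepsilon &&\text{for each label }X, \label{r:label}\\
&\xI\xB\to\xs, \label{r:conflict}\\
&\xp\to\xp\xq\xp,\qquad \xp\xq\to\varepsilon, \label{r:inj}\\
&\#\to\xL_0\#,\qquad \one\xL_j\to\xL_{j+1}\one &&\text{for each }j\text{ modulo }d,
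  \label{r:look}\\
&\xp\,\xL_r\one^{d}\to\one^{a_r}\xp &&\text{for each }r\in D, \label{r:copy}\\
&\xp\,\one^{r}\#\to\one^{b_r}\#\,\xp &&\text{for each }r\in D. \label{r:end}
\end{align}

Consider a graph that satisfies $\trs_g$. By~\eqref{r:label}, every edge with a
label is a loop, and we say that its vertex \emph{carries} the label.
By~\eqref{r:conflict}, a vertex that carries both $\xI$ and $\xB$ is its own
successor. By~\eqref{r:inj}, $y\cdot\xp=x$ implies $x\cdot\xq=y$, so $\xp$ is
injective. The rules~\eqref{r:look} tell each vertex its distance, modulo $d$, to
the end of its block. The rules~\eqref{r:copy} and~\eqref{r:end} read a block
$\one^n\#$ at the target of a $\xp$-edge and write $\one^{g(n)}\#$ at its source.

Two features protect against malformed inputs. Since $\xp$ is injective, reading
an $\xs$-cycle can only write an $\xs$-cycle. Since~\eqref{r:copy} asks for a
label $\xL_r$, a newly written block cannot be read before it is complete.

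\subsection{Divergence on arbitrary graphs}

Let $\deg\xp=1$, $\deg\xq=-1$, and $\deg a=0$ for every other letter $a$. The two
sides of each rule have the same total degree. A \emph{height function} on a
graph is a map $h$ from vertices to $\Z$ with $h(x\cdot a)=h(x)+\deg a$ on every
edge.

\begin{thm}\label{thm:core}
Let $M$ be an infinite graph that satisfies $\trs_g$. Suppose $M$ has a finite
subgraph $G$ that is contained in no proper closed subgraph. Then $g$ is not
mortal, and $M$ has no height function.
\end{thm}

\begin{proof}
We use the hypothesis on $G$ repeatedly, in the following form: if deleting some
vertices or edges outside $G$ leaves a closed subgraph, then nothing was deleted.

\emph{Step 1: finitely many rays.}
Consider the subgraph induced by the vertices $x\cdot\xs^i$ with $x\in G$ and
$i\ge0$. In a match of \eqref{r:label}--\eqref{r:look}, the right-hand path
visits only vertices of the left-hand path. In a match of \eqref{r:copy} or
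\eqref{r:end} at $y$, it visits vertices $y\cdot\xs^i$ and then the end of the
left-hand path. So this subgraph is closed, and it is all of $M$.

An $\xs$-orbit $x,\,x\cdot\xs,\,x\cdot\xs^2,\ldots$ is either finite or infinite
without repetitions. Two infinite orbits that meet share a tail. Hence we can
choose finitely many disjoint infinite orbits, at least one, that avoid $G$ and
cover all but finitely many vertices of $M$. We call them the \emph{rays}. Every
infinite orbit eventually runs along a ray.

By~\eqref{r:conflict}, no vertex of a ray carries both $\xI$ and $\xB$. So for
$x$ on a ray there is at most one $n$ such that $x\cdot\one^n\#$ is defined. We
denote it by $\delta(x)$.

\emph{Step 2: labels on rays are correct.}
We claim that if a vertex $x$ of a ray carries $\xL_j$, then $\delta(x)$ exists
and $\delta(x)\equiv j\pmod d$. Delete the loops that violate this. Only the
rules~\eqref{r:look} have such a label on the right, and only matches at a vertex
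$x$ of a ray can be affected. If $x\cdot\#$ is defined, then $\delta(x)=0$, so
$x$ keeps $\xL_0$. If $x\cdot\one\xL_j$ is still defined, then
$\delta(x\cdot\xs)\equiv j$ and $\delta(x)=\delta(x\cdot\xs)+1$, so $x$ keeps
$\xL_{j+1}$. The remaining subgraph is closed, which proves the claim.

\emph{Step 3: moves.}
A \emph{move} is a match of \eqref{r:copy} or \eqref{r:end}. It \emph{leads} from
the $\xp$-edge $y\to x$ that begins its left-hand path to the $\xp$-edge
$y'\to x'$ that ends its right-hand path. Here $y'=y\cdot\xs^i$ and
$x'=x\cdot\xs^j$ for some $i,j\ge1$. We note two properties.
\begin{itemize}
\item[(a)] Every $\xp$-edge is reached from a $\xp$-edge of $G$ by finitely many
moves. Indeed, deleting all other $\xp$-edges leaves a closed subgraph, because
the right-hand path of $\xp\to\xp\xq\xp$ uses only the $\xp$-edge that was
matched.
\item[(b)] Every $\xs$-edge of a ray lies on the right-hand path of a move.
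Otherwise we could delete it, because \eqref{r:conflict} asks only for loops, and
\eqref{r:look} asks only for the $\xs$-edge that was matched.
\end{itemize}

\emph{Step 4: every ray is fed by a ray.}
Say that a ray $\rho$ \emph{feeds} a ray $\rho'$ if, for some numbers
$n_0,n_1,\ldots$ in the domain of $g$, a tail of $\rho$ spells
$\one^{n_0}\#\one^{n_1}\#\cdots$ and a tail of $\rho'$ spells
$\one^{g(n_0)}\#\one^{g(n_1)}\#\cdots$.

Fix $\rho'$, and let $S$ be the set of $\xp$-edges whose source has an orbit that
meets $\rho'$. Each $\xp$-edge begins finitely many moves, so $S$ is infinite
by~(b). A move that leads to an edge of $S$ also starts from one. By~(a), all of
$S$ is therefore reached from a finite subset by moves within $S$. K\"onig's
lemma gives distinct edges $y_i\to x_i$ in $S$, for $i\ge0$, with a move from
each to the next.

The $y_i$ are distinct by determinism, and the $x_i$ are distinct because $\xp$
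is injective. So the orbits of $y_0$ and $x_0$ are both infinite. After dropping
finitely many edges, all $y_i$ lie on $\rho'$ and all $x_i$ lie on one ray
$\rho$.

If the move at $x_i$ uses \eqref{r:copy} with residue $r$, then by Step~2
$\delta(x_i)$ exists and is congruent to $r$. It is also at least $d$, and
$\delta(x_{i+1})=\delta(x_i)-d$. If the move uses \eqref{r:end} with residue $r$,
then $\delta(x_i)=r$. So $n_0=\delta(x_0)$ exists. If $n_0=dm+r$ with
$0\le r<d$, the first $m$ moves use \eqref{r:copy} and the next uses
\eqref{r:end}, all with residue $r$. Together they read $\one^{n_0}\#$ on $\rho$
and write $\one^{a_rm+b_r}\#=\one^{g(n_0)}\#$ on $\rho'$. Repeating the argument
from $x_{m+1}$ onward shows that $\rho$ feeds $\rho'$.

\emph{Step 5: a cycle of rays.}
There are finitely many rays and each is fed by one, so the feeding relation has
a cycle, say of length $k\ge1$. A height function would be constant on each ray.
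In Step~4 it would be larger by one on $\rho$ than on $\rho'$, since
$y_0\cdot\xp=x_0$. Taking the cycle among the pairs produced by Step~4, we
conclude that $M$ has no height function.

The block lengths on a ray are the gaps between consecutive vertices that carry
$\xB$, so their sequence is unique up to removing a finite prefix. Let $(n_j)$ be
this sequence for a ray of the cycle. Going once around the cycle gives an
integer $t$ with
\[ n_{j+t}=g^k(n_j)>n_j \qquad\text{for all sufficiently large }j. \]
This excludes $t=0$. It also excludes $t<0$, which would give an infinite
descending sequence $n_j>n_{j+|t|}>\cdots$ in $\N$. Hence $t>0$, and for large
$j$ the iterate $g^{ki}(n_j)=n_{j+ti}$ is defined for every $i$.
\end{proof}

\begin{cor}\label{cor:core}
If $g$ is mortal, then $\trs_g$ is locally finite. For every Collatz map $g$, if
a finite graph $K$ has a height function, then $\eqsat(\trs_g,K)$ is finite.
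\end{cor}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:core} to the least closed subgraph
that contains the given finite subgraph. For the second, a height function is a
homomorphism to the graph on $\Z$ with $x\cdot a=x+\deg a$, and that graph
satisfies $\trs_g$. By Lemma~\ref{lem:min}, $\eqsat(\trs_g,K)$ has a height
function and has no proper closed subgraph containing the image of $K$. By
Theorem~\ref{thm:core} it is finite.
\end{proof}

\subsection{Starting the computation}

The queue needs a cycle, which a term does not provide. To build one from a path,
we add letters $\xJ,\xE,\xz$ and let $\trs_g^+$ consist of $\trs_g$ and
\begin{equation}\label{r:start}
\xJ\to\varepsilon,\qquad \xE\to\varepsilon,\qquad \xE\to\xz,\qquad
\xs\xz\to\xz,\qquad \xJ\to\xz\xp.
\end{equation}
Two of our reductions need rules with nonempty sides. For them we use
\[ \widehat\trs_g=\{\,au\to av \mid (u\to v)\in\trs_g^+,\ a\text{ a letter}\,\}. \]
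The alphabets and the numbers of rules of $\trs_g$, $\trs_g^+$ and
$\widehat\trs_g$ depend only on $d$ and $D$. Appendix~\ref{app:start} proves the
following.

\begin{lem}\label{lem:start}
If $g$ is mortal, then $\trs_g^+$ and $\widehat\trs_g$ are locally finite. If $n$
has an infinite trajectory, then EqSat diverges with $\trs_g$ on the cycle
$\one^n\#\xp$, with $\trs_g^+$ on the path $\xJ\one^n\#\xE$, and with
$\widehat\trs_g$ on the path $\xs\xJ\one^n\#\xE$.
\end{lem}

\section{Reductions from string rules}\label{sec:reductions}

In this section $\trs$ is a finite set of string rules over an alphabet $A$. We
give three translations of $\trs$. The main concern in each is that the input
E-graph need not encode a graph at all. The proofs are in
Appendix~\ref{app:reductions}.

\subsection{Reducing to a small signature}

A signature $\Sigma$ is \emph{rich} if it has a constant $c$, and either two
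unary symbols or a symbol $f$ of arity at least two. In the first case, let
$\alpha,\beta$ be two unary symbols. Otherwise let
\[ \alpha(x)=f(x,c,\ldots,c),\qquad \beta(x)=f(c,x,c,\ldots,c). \]
Write $A=\{a_0,\ldots,a_{k-1}\}$. Let $\overline u$ be the word obtained from $u$
by replacing each $a_i$ with $\alpha^i\beta$, and put
\[ \trs^\Sigma=\{\,\beta\overline u\to\beta\overline v \mid (u\to v)\in\trs\,\}. \]
These rules are linear and variable-preserving.

\begin{lem}\label{lem:sigma}
Let $\Sigma$ be rich.
\begin{enumerate}
\item If $\trs$ is locally finite, then $\trs^\Sigma$ terminates on all E-graphs
over $\Sigma$.
\item If $\trs$ diverges on a cycle, then $\trs^\Sigma$ diverges on an E-graph.
If $\trs$ diverges on the path $w$, then $\trs^\Sigma$ diverges on the term
$c\cdot\beta\overline w$.
\item For every Collatz map $g$, the system $\trs_g^\Sigma$ terminates on all
terms over $\Sigma$.
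\end{enumerate}
\end{lem}

\subsection{Reducing to one rule}

Let $\trs=\{u_i\to v_i\mid 1\le i\le k\}$, with all $u_i$ and $v_i$ nonempty. We
use constants $c,o$, unary symbols $T,V$ and the letters of $A$, binary symbols
$F$ and $\langle\cdot,\cdot\rangle$, a ternary symbol $P$, and a $k$-ary symbol
$Q$. Longer lists $\langle t_1,\ldots,t_m\rangle$ are nested pairs. Define
\[ N_z(y)=P(P(c,y,c),c,z),\qquad x\odot_z a=N_z(a(x)), \]
and extend $\odot_z$ from letters to words. Let
\[ \lambda_i=N_\bullet\bigl(T(x_i\odot_\bullet u_i)\bigr), \]
where every occurrence of $\bullet$ in the expanded term is a different fresh
variable. Let $\kappa$ be the ground term obtained from
$Q(\lambda_1,\ldots,\lambda_k)$ by replacing every variable with $c$. We write
$N$ and $\odot$ for $N_\kappa$ and $\odot_\kappa$. For a word $ua$ put
$\nm(x,ua)=a(x\odot u)$, so that $x\odot ua=N(\nm(x,ua))$.

An application of a rule asks for only one merge, at the root. Our rule obtains
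more by inserting \emph{requests}, which later applications of the same rule
carry out:
\begin{align*}
\mu(l,r)&=P\bigl(P(P(c,V(l),c),r,\kappa),c,\kappa\bigr),\\
\req(l,r)&=\langle N(l),\,N(r),\,\mu(l,l),\,\mu(l,r)\rangle.
\end{align*}
We will see that the presence of $\req(l,r)$ forces $N(l)=N(r)$. Let $\tags(x,u)$
be the list of the terms $\req(c,T(x\odot u'))$ for all prefixes $u'$ of $u$,
including $\varepsilon$ and $u$. Let $\Lambda(x_1,\ldots,x_k)$ be the list that
consists of the ground term
\[ \gamma=P\bigl(P(c,c,c),c,Q(N(c),\ldots,N(c))\bigr) \]
and, for each $i$, the three terms
\[ \req\bigl(\nm(x_i,u_i),\nm(x_i,v_i)\bigr),\qquad \tags(x_i,u_i),\qquad
   \tags(x_i,v_i). \]
The system $\trs^{\mathrm{one}}$ consists of the left-linear rule
\[ P\bigl(P(x,y,x'),\,x'',\,Q(\lambda_1,\ldots,\lambda_k)\bigr)\ \to\
   F\bigl(y,\Lambda(x_1,\ldots,x_k)\bigr). \]
Its signature depends only on $A$ and $k$.

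\begin{lem}\label{lem:one}
Let all sides of $\trs$ be nonempty. If $\trs$ is locally finite, then
$\trs^{\mathrm{one}}$ terminates on all E-graphs. If $\trs$ diverges on the path
$w$, then $\trs^{\mathrm{one}}$ diverges on the term $\tags(o,w)$.
\end{lem}

\subsection{Reducing to identities}

Again let all sides of $\trs$ be nonempty. We use constants $c,o$, a binary
symbol $T$, and a binary symbol $a$ for each letter. Put $x\ast_z a=a(x,z)$ and
extend this to words. The set $\mathcal{E}_\trs$ consists of the
variable-preserving identities
\begin{align}
\tau&\approx T(x,\tau) &&\text{for }a\in A,\text{ where }\tau=T(x\ast_c a,\,c),
  \label{e:tag}\\
x\ast_\tau u&\approx x\ast_\tau v
  &&\text{for }(u\to v)\in\trs,\text{ where }\tau=T(x\ast_c u,\,c). \label{e:rule}
\end{align}
We call $\tau$ the \emph{guard}. It occurs on both sides, so neither orientation
of~\eqref{e:rule} applies unless the path $u$ is already present.

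\begin{lem}\label{lem:sym}
Let all sides of $\trs$ be nonempty. Then $\Sym(\mathcal{E}_\trs)$ terminates on
all terms. If $\trs$ is locally finite, it terminates on all E-graphs. If $\trs$
diverges on a path, it diverges on some E-graph.
\end{lem}

\section{The complexity of termination}\label{sec:main}

We now combine the pieces. When we say that a problem is hard on systems that
terminate on every term, we mean that the many-one reduction produces only such
systems. The constant $k_0$ below is absolute, and we have not tried to make it
small.

\begin{thm}[Termination on all E-graphs]\label{thm:signatures}
Fix a signature $\Sigma$ and consider the problem $\mathcal{T}_{\forall G}$:
\begin{itemize}
\item Instance: a TRS $\trs$ over $\Sigma$.
\item Question: is $\eqsat(\trs,G)$ reached in finitely many rounds for every
finite E-graph $G$ over $\Sigma$?
\end{itemize}
If $\Sigma$ is not rich, the answer is always yes. If $\Sigma$ is rich, the
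problem is $\Pi_2$-complete, and it is $\Pi_2$-hard on systems of at most $k_0$
linear variable-preserving rules that terminate on every term.
\end{thm}

\begin{proof}
The question has the form ``for every $G$ there is a round that changes
nothing'', so it is in $\Pi_2$. Let $\Sigma$ be rich, and map $e$ to
$\trs_{g_e}^\Sigma$. By Lemma~\ref{lem:collatz}, the number of rules does not
depend on $e$. By Lemma~\ref{lem:sigma}, the system terminates on every term. If
$\varphi_e$ is total, it terminates on every E-graph by Corollary~\ref{cor:core}
and Lemma~\ref{lem:sigma}. Otherwise it diverges on some E-graph by
Lemmas~\ref{lem:start} and~\ref{lem:sigma}.

Suppose $\Sigma$ is not rich. If it has no constant, every E-graph is empty.
Otherwise it consists of constants and at most one unary symbol $f$, so every
state of $H=\eqsat(\trs,G)$ has the form $f^m(c)$ for a constant $c$. If $\trs$
has a rule $f^i(x)\to f^j(x)$ with $i\ne j$, then for each $c$ the term $f^i(c)$
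is undefined or equal to $f^j(c)$, and $H$ is finite. If not, every rule is
trivial or has a ground right-hand side. The image of $G$ and the values of the
subterms of these ground terms then induce a finite closed subautomaton. By
Lemma~\ref{lem:min}, it is all of $H$.
\end{proof}

\begin{thm}[Few rules]\label{thm:few}
Consider either of the following classes of systems:
\begin{enumerate}
\item single left-linear rules, over a suitable fixed signature;
\item systems of at most $k_0$ linear variable-preserving rules, over any fixed
rich signature. If the signature has two unary symbols, string rules over these
two letters suffice.
\end{enumerate}
For this class, termination on a given term is R.E.-complete, and both
$\mathcal{T}_{\forall t}$ and $\mathcal{T}_{\forall G}$ are $\Pi_2$-complete.
Moreover, it is $\Pi_2$-hard to distinguish the systems that terminate on every
E-graph from those that diverge on some term.
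\end{thm}

\begin{proof}
The upper bounds follow by running EqSat. Map $e$ to
$(\widehat\trs_{g_e})^{\mathrm{one}}$ for the first class, and to
$(\trs_{g_e}^+)^\Sigma$ for the second. By Lemmas~\ref{lem:collatz},
\ref{lem:start}, \ref{lem:sigma} and~\ref{lem:one}, this system terminates on
every E-graph if $\varphi_e$ is total, and diverges on some term otherwise. This
proves all the $\Pi_2$ lower bounds.

If $\varphi_e(0)$ is undefined, we may take $n=0$ in Lemma~\ref{lem:start}, and
the system diverges on a term $t_e$ that is computable from $e$. Given $i$,
compute $e$ such that $\varphi_e$ ignores its argument and runs $\varphi_i(0)$.
Then EqSat terminates on $t_e$ exactly when $\varphi_i(0)$ is defined.
\end{proof}

\begin{thm}[Identities]\label{thm:identities}
Over a suitable fixed signature, $\mathcal{T}_{\forall G}$ is $\Pi_2$-complete
for systems $\Sym(\mathcal{E})$, where $\mathcal{E}$ has at most $k_0$
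variable-preserving identities. It is $\Pi_2$-hard on those systems of this form
that terminate on every term.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sym} to $\widehat\trs_{g_e}$, and use
Lemmas~\ref{lem:collatz} and~\ref{lem:start}.
\end{proof}

\begin{cor}
For none of the classes in Theorems~\ref{thm:few} and~\ref{thm:identities} can
one compute from $\trs$ a finite set of E-graphs such that termination on these
implies termination on all E-graphs.
\end{cor}

\begin{proof}
Running EqSat on that set would put $\mathcal{T}_{\forall G}$ in R.E.
\end{proof}

\section{Conclusion}

Termination of EqSat on all E-graphs is $\Pi_2$-complete. It is thus strictly
harder than all-instance termination of the Skolem chase, and knowing that the
rules terminate on every term does not make it easier. It follows that no sound
method with mechanically checkable certificates can prove termination for all
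systems that terminate on every E-graph, even among single rules. This applies to
every extension of weak term acyclicity~\cite{swz} that has such certificates.

We obtained our three restrictions separately, and we do not know which of them
can be combined. In particular, our methods do not settle
$\mathcal{T}_{\forall G}$ for string rules used in both directions, for a single
linear rule, or for a single identity.

\appendix

\section{Proof for Lemma~\ref{lem:collatz}}\label{app:collatz}

An instruction of a counter machine adds a constant to a counter, or tests a
counter for zero and decrements it if it is positive, or halts. Fix a machine $U$
that, started with $e$ and $n$ in its two input counters and zero elsewhere,
halts exactly when $\varphi_e(n)$ is defined~\cite{minsky}.

We restart $U$ with a growing time limit, a familiar device for uniform halting
problems (compare~\cite{herman,ks}). The machine $U_e$ has the counters of $U$
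and four more, called \emph{input}, \emph{limit}, \emph{timer} and
\emph{scratch}. It runs the following program.
\begin{enumerate}
\item Clear the counters of $U$, the timer, and the scratch counter.
\item Add $e$ to the first input counter of $U$, and copy \emph{input} to the
second. Increment \emph{limit} and copy it to the timer. Each copy restores its
source by means of the scratch counter.
\item Run $U$, and halt if $U$ halts. Before each instruction of $U$, go to
line~1 if the timer is zero, and decrement the timer otherwise.
\end{enumerate}
Every loop within a line decrements a counter that this loop does not increment.
So from any configuration, $U_e$ halts or reaches the start of line~1. From then
on it runs $U$ on $(e,n)$, for one fixed $n$, with ever larger time limits. Hence
$U_e$ halts from all configurations if and only if $\varphi_e$ is total. Only one
added constant in the program depends on $e$.

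Number the control states $0,\ldots,S-1$, with $0$ the start of line~1. Assign
distinct primes $p_1,\ldots,p_k$ to the counters, and let $p_0$ be a larger
prime. Every natural number is uniquely of the form $S(u-1)+i$ with $u\ge1$ and
$0\le i<S$. Let it represent the configuration with state $i$ whose $j$-th
counter is the exponent of $p_j$ in $u$.

An instruction other than halt moves to some state $i'$ and multiplies $u$ by a
factor $p_j^t$ with $t\ge-1$. Put $\theta=p_0p_j^t$ and
\[ g_e\bigl(S(u-1)+i\bigr)=S(\theta u-1)+i'. \]
Leave $g_e$ undefined at halting states. Since $\theta u$ is an integer larger
than $u$, the map is increasing.

Let $d=Sp_1\cdots p_k$. The residue $r$ of the argument modulo $d$ determines $i$
and the outcomes of all zero tests, so it determines $\theta$ and $i'$. Therefore
$g_e(dm+r)=(\theta d)m+g_e(r)$, and $\theta d$ is a positive integer. Neither $d$
nor the set $D$ of residues with a non-halting state depends on $e$. The
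trajectories of $g_e$ follow the runs of $U_e$, and every configuration is
represented. Finally, $0$ represents the start of line~1 with all counters
zero.\qed

\section{Proof for Lemma~\ref{lem:start}}\label{app:start}

For a graph $M$, let $M^\circ$ be the subgraph induced by the vertices that have
an incoming edge. Then $M$ satisfies $\widehat\trs_g$ if and only if $M^\circ$
satisfies $\trs_g^+$.

\paragraph{Local finiteness}
Let $g$ be mortal, and let $G$ be a finite subgraph of a graph $M$ that satisfies
$\trs_g^+$. Add to $G$ the path $\xz\xp$ at each of its $\xJ$-loops, and the
$\xz$-loop at each of its $\xE$-loops. Take the least subgraph that contains the
result and satisfies $\trs_g$. It is finite by Corollary~\ref{cor:core}. It has
no new $\xJ$- or $\xE$-edges, as these letters do not occur in $\trs_g$. Adding
all $\xz$-edges of $M$ between its vertices gives a finite subgraph that
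satisfies $\trs_g^+$.

Now let $M$ satisfy $\widehat\trs_g$. Choose a finite subgraph $K$ of $M^\circ$
that contains $G\cap M^\circ$ and satisfies $\trs_g^+$. After its first edge,
every path of $G\cup K$ lies in $K$. So $G\cup K$ satisfies $\widehat\trs_g$.

\paragraph{An infinite model}
Suppose $n_j=g^j(n)$ is defined for all $j$. Let $C$ have vertex set $\N$, with
$i\cdot\xs=i+1$. Place the labels $\xI$ and $\xB$ so that this ray spells
$\one^{n_0}\#\one^{n_1}\#\cdots$, and let $t_j$ be the first vertex of block $j$.
A vertex carries $\xL_r$ if its distance to the next vertex carrying $\xB$,
possibly itself, is congruent to $r$. For $n_j=dm+r$ with $r\in D$, put
\[ (t_{j+1}+a_ri)\cdot\xp=t_j+di \qquad (0\le i\le m). \]
The sources lie in block $j+1$ and the targets in block $j$, so $\xp$ is an
injective partial function. Let $\xq$ be its inverse.

The rules \eqref{r:label}--\eqref{r:look} hold by construction. At the displayed
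edge, only \eqref{r:copy} with residue $r$ matches if $i<m$, and its right-hand
path ends with the edge for $i+1$. If $i=m$, only \eqref{r:end} with residue $r$
matches, and its right-hand path ends with the edge $t_{j+2}\to t_{j+1}$. So $C$
satisfies $\trs_g$.

Add a $\xJ$-loop at $0$, an $\xE$-loop at $t_1$, and $\xz$-edges from
$0,\ldots,t_1$ to $t_1$. Then $C$ satisfies $\trs_g^+$. Both the cycle
$\one^n\#\xp$ and the path $\xJ\one^n\#\xE$ map to $C$, with the root going to
$0$.

\paragraph{Divergence}
In a graph that satisfies $\trs_g$, suppose $x\cdot\one^{n_j}\#\xp=x$, and put
$y=x\cdot\one^{n_j}\#$. Write $n_j=dm+r$. By~\eqref{r:look}, the vertices
$x\cdot\one^{di}$ with $i<m$ carry $\xL_r$. Applying \eqref{r:copy} $m$ times and
then \eqref{r:end} gives $y\cdot\one^{n_{j+1}}\#\xp=y$. By induction,
$x\cdot\xs^i$ is defined for every $i$.

The root of the cycle has the assumed property for $j=0$. So does the root $x$ of
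the path after saturation with $\trs_g^+$, because \eqref{r:start} gives
$x\cdot\xz=x\cdot\one^n\#$ and $x\cdot\xz\xp=x$. In both cases the saturation
maps to $C$, so the vertices $x\cdot\xs^i$ are distinct.

For $\widehat\trs_g$, let $H$ be the saturation of the path $\xs\xJ\one^n\#\xE$.
It maps to $C$ extended by a new vertex with an $\xs$-edge to $0$. The argument
above applies to $H^\circ$ and the second vertex of the path.\qed

\section{Proofs for the reductions}\label{app:reductions}

\subsection{Proof for Lemma~\ref{lem:sigma}}

For an automaton $M$ over $\Sigma$, let $\dec(M)$ be the graph whose vertices are
the states of the form $x\cdot\beta$, with $y\cdot a_i=y\cdot\alpha^i\beta$. Then
$M$ satisfies $\trs^\Sigma$ if and only if $\dec(M)$ satisfies $\trs$.

To \emph{expand} a vertex $y$ of a graph, replace its outgoing edges as follows.
Attach an $\alpha$-path $y=y_0,y_1,\ldots,y_j$ with fresh $y_1,\ldots,y_j$, where
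$j$ is the largest index for which $y\cdot a_j$ is defined. Then add a
$\beta$-transition from $y_i$ to $y\cdot a_i$ whenever the latter is defined. A
vertex without outgoing edges is left alone.

\paragraph{Part 1}
Let $H=\eqsat(\trs^\Sigma,G)$. We prove the following claim, which implies
Part~1:
\begin{quote}
There is a finite subgraph $K_0$ of $\dec(H)$ such that $H$ is finite whenever
$\eqsat(\trs,K_0)$ is finite.
\end{quote}
Let $Z$ be the set of states in the image of $G$. If $\alpha$ and $\beta$ are
built from $f$, we make two adjustments. We assume that $c$ is defined in $G$,
since otherwise no rule matches and $H=G$. We also add to $Z$ the value of
$f(c,\ldots,c)$ in $H$, if it has one. This is the only transition that counts
for both $\alpha$ and $\beta$.

Let $M_0$ consist of $Z$ and all transitions of $H$ among states of $Z$, extended
as follows. For each $z\in Z$ such that $z\cdot\alpha$ is defined in $H$ and lies
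outside $Z$, attach to $z$ an $\alpha$-path of fresh states, one for each
$1\le j<k$ such that $z\cdot\alpha^j$ is defined in $H$. Let
$\eta\colon M_0\to H$ be the homomorphism that extends the identity on $Z$. For
$z\in Z$ and $i<k$, the term $z\cdot\alpha^i$ is defined in $M_0$ exactly when it
is defined in $H$.

Let $X$ be the finite set of states $\eta(x)\cdot\beta$ of $H$, for $x\in M_0$.
Let $K_0$ have vertex set $X$ and all edges of $\dec(H)$ that leave $X\cap Z$.
Their targets lie in $X$ by the previous paragraph. Let $K=\eqsat(\trs,K_0)$. The
inclusion of $K_0$ extends to a homomorphism $K\to\dec(H)$. Hence $K_0$ embeds in
$K$, and $K$ has no additional edges that leave $X\cap Z$.

Form $M$ from $M_0$ and the vertices of $K$, identified along $X\cap Z$ only.
Give each $x\in M_0$ a $\beta$-transition to the vertex $\eta(x)\cdot\beta\in X$,
when this is defined. Expand each vertex of $K$ outside $X\cap Z$. Then $M$ is
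deterministic, and there are homomorphisms $G\to M\to H$.

Every target of $\beta$ in $M$ is a vertex of $K$. For a vertex $y$ of $K$ and
$i<k$, the term $y\cdot\alpha^i\beta$ is defined in $M$ exactly when $y\cdot a_i$
is defined in $K$, and the values agree. So $M$ satisfies $\trs^\Sigma$. By
Lemma~\ref{lem:min}, $M$ maps onto $H$. If $K$ is finite, so are $M$ and $H$.

\paragraph{Part 2}
Let $K$ be a graph all of whose vertices are reachable from a root. Let $\enc(K)$
be obtained by expanding every vertex and adding a state for $c$ with a
$\beta$-transition to the root. This is an E-graph, and $\dec(\enc(K))=K$.

Let $K_0$ be the given path or cycle, let $C=\eqsat(\trs,K_0)$, and let
$H=\eqsat(\trs^\Sigma,\enc(K_0))$. Since $\enc(C)$ satisfies $\trs^\Sigma$, there
is a homomorphism $H\to\enc(C)$. We obtain homomorphisms $K_0\to\dec(H)\to C$
that respect the root. By Lemma~\ref{lem:min} the second is onto, so $H$ is
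infinite. If $K_0$ is the path $w$, then $\enc(K_0)$ is the E-graph of
$c\cdot\beta\overline w$.

\paragraph{Part 3}
Define an automaton $W$ on $\{\star\}\cup(\Z\times\N)$ in which every term is
defined. Let $c$ have value $\star$, and put
\[ (h,i)\cdot\alpha=(h,i+1),\qquad (h,i)\cdot\beta=(h+\deg a_i,\,0), \]
where $\deg a_i$ is read as $0$ for $i\ge k$. All other transitions have value
$(0,0)$. The rules of $\trs_g$ preserve degree, so $W$ satisfies $\trs_g^\Sigma$.

The E-graph of any term maps to $W$ by evaluation, and hence so does its
saturation $H$. The first coordinate gives a height function on $\dec(H)$, and so
on the graph $K_0$ of Part~1. By Corollary~\ref{cor:core} and the claim of
Part~1, $H$ is finite.\qed

\subsection{Proof for Lemma~\ref{lem:one}}

Let $H=\eqsat(\trs^{\mathrm{one}},G)$. If the rule has no match in $G$, then
$H=G$. We therefore assume that it has one. An instance of $\Lambda$ is then
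defined in $H$, and so are $\gamma$, $N(c)$ and $\kappa$.

\paragraph{Requests are carried out}
By the definition of $\kappa$, every defined term $P(P(x,y,x'),x'',\kappa)$ gives
a match in which all $x_i$ and all variables $\bullet$ equal $c$. Its value is
therefore
\[ \nu(y):=F\bigl(y,\Lambda(c,\ldots,c)\bigr), \]
which depends on $y$ alone. Since $N(c)$ is such a term, $\Lambda(c,\ldots,c)$ is
defined.

Suppose $\req(l,r)$ is defined. The first arguments of $\mu(l,l)$ and $\mu(l,r)$
both have the value $\nu(V(l))$, so $\mu(l,l)=\mu(l,r)$. It follows that
\[ N(l)=\nu(l)=\mu(l,l)=\mu(l,r)=\nu(r)=N(r). \]

\paragraph{The simulated graph}
Call a state $x$ \emph{tagged} if $N(T(x))=N(c)$. Let $\Gamma$ be the graph of
tagged states, with an $a$-edge from $x$ to $x\odot a$ when both are tagged. For
a tuple $\bar x=(x_1,\ldots,x_k)$ of states we have two implications.
\begin{itemize}
\item[(A)] If $\Lambda(\bar x)$ is defined, then for each $i$ the paths $u_i$ and
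$v_i$ from $x_i$ lie in $\Gamma$ and have the same end. This is what the requests
in $\Lambda$ enforce.
\item[(B)] If for each $i$ the path $u_i$ from $x_i$ lies in $\Gamma$, then
$\Lambda(\bar x)$ is defined. Indeed, if all variables $\bullet$ equal $\kappa$,
each $\lambda_i$ evaluates to $N(c)$, and so $\gamma$ gives a match.
\end{itemize}
By (A), every path $u_j$ can be followed in $\Gamma$ from $c$. Given a path $u_i$
from $x$ in $\Gamma$, take $x_i=x$ and $x_j=c$ for $j\ne i$. Applying (B) and
then (A) shows that $\Gamma$ satisfies $\trs$.

\paragraph{Termination}
Let $\trs$ be locally finite, and let $\ell$ bound the lengths of its sides. Let
$G^+$ consist of the image of $G$ and the transitions that evaluate $\gamma$,
which include those that evaluate $\kappa$. Let $Z$ be its set of states. Let $Y$
consist of $Z$ and all defined values $P(z,c,\kappa)\odot w$ with $z\in Z$ and
$|w|\le\ell$. Choose a finite closed subgraph $K$ of $\Gamma$ that contains every
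edge of $\Gamma$ with source in $Y$.

Let $\Theta$ be the finite set of tuples $\bar x$ such that, for each $i$, the
path $u_i$ from $x_i$ lies in $K$. Form $H'$ from $G^+$ by adding the transitions
that evaluate $\Lambda(\bar x)$ for $\bar x\in\Theta$, which exist by~(B). Then
add all $F$-transitions of $H$ among the states obtained. The finite subautomaton
$H'$ has two properties.
\begin{itemize}
\item[(i)] If $a(x)$ is defined in $H'$ and $\Gamma$ has an $a$-edge from $x$,
then this edge is in $K$. Indeed, either the transition is in $G^+$ and
$x\in Y$, or the edge lies on a path $u_i$ or $v_i$ of a tuple in $\Theta$.
\item[(ii)] If $P(z,c,z')$ is defined in $H'$ and $z'\ne\kappa$, then $z\in Z$.
Indeed, every $P$-transition of $H'$ outside $G^+$ has third argument $\kappa$ or
first argument $c$.
\end{itemize}

Consider a match in $H'$, with values $\bar x$. It is also a match in $H$, so
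by~(A) each path $u_i$ from $x_i$ lies in $\Gamma$. Fix $i$. Let
$u_i=a_1\cdots a_m$, and let $y_0,\ldots,y_m$ be the vertices of this path.

If the variables $\bullet$ that belong to $a_1,\ldots,a_m$ all have the value
$\kappa$, the path lies in $K$ by~(i). Otherwise let $a_j$ be the first letter
whose variable has another value. The terms $a_1(y_0),\ldots,a_j(y_{j-1})$ are
defined in $H'$, so the first $j$ edges lie in $K$ by~(i). By~(ii), the state
$z=P(c,a_j(y_{j-1}),c)$ is in $Z$. Since $y_j=P(z,c,\kappa)$, the vertices
$y_j,\ldots,y_m$ are in $Y$, and the remaining edges lie in $K$ as well.

Hence $\bar x\in\Theta$. So $\Lambda(\bar x)$ is defined in $H'$, and $H'$
contains the required $F$-transition. Thus $H'$ is closed, and $H=H'$ by
Lemma~\ref{lem:min}.

\paragraph{Divergence}
Let $C$ be the infinite saturation of the path $w$ under $\trs$. Let $C'$ be $C$
together with a new vertex $c$ that has a loop for every letter. Then $C'$
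satisfies $\trs$.

Define an automaton $W$ whose states are the vertices $y$ of $C'$, four copies
$y^1,\ldots,y^4$ of each, and one more state $\kappa$. The constant $o$ denotes
the root of $C$, the constant $c$ denotes $c$, and every pair
$\langle\cdot,\cdot\rangle$ has value $c$. The other transitions are, for each
vertex $y$,
\begin{gather*}
a(y)=y\cdot a\ \text{ (when defined)},\qquad T(y)=c,\qquad V(y)=y^1,\qquad
Q(c,\ldots,c)=\kappa,\\
P(c,y,c)=y^2,\qquad P(y^2,c,c)=P(y^2,c,\kappa)=y,\\
P(c,y^1,c)=y^3,\qquad P(y^3,y,\kappa)=y^4,\qquad P(y^4,c,\kappa)=y,\\
F(y,c)=y,\qquad F(y^1,c)=y^4.
\end{gather*}
In $W$, the term $N_z(y)$ equals $y$ for $z\in\{c,\kappa\}$ and is undefined for
other $z$. The term $\kappa$ evaluates to the state $\kappa$. The terms $\gamma$
and $\req(y,y)$ are defined for all vertices $y$.

In any match, $x_i\cdot u_i$ is defined in $C'$ and hence equals $x_i\cdot v_i$.
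So every request in $\Lambda(\bar x)$ has two equal arguments, and
$\Lambda(\bar x)=c$. The top transition of the match is $P(y^2,c,\kappa)$,
$P(y^3,y,\kappa)$ or $P(y^4,c,\kappa)$. The variable $y$ of the rule is then
bound to $y$, $y^1$ or $y$, respectively, and in each case $F$ returns the
correct state. So $W$ satisfies the rule.

Let $G$ be the E-graph of $\tags(o,w)$. It maps to $W$, and hence so does $H$. It
has a match, at $N(c)$, and its requests put the path $w$ from $o$ into $\Gamma$.
The part of $\Gamma$ reachable from $o$ satisfies $\trs$ and maps to $C$, root to
root. By Lemma~\ref{lem:min} it maps onto $C$, so $H$ is infinite.\qed

\subsection{Proof for Lemma~\ref{lem:sym}}

Let $H=\eqsat(\Sym(\mathcal{E}_\trs),G)$. We assume that $c$ is defined in $G$,
since otherwise no rule matches. Call a state $y$ \emph{tagged} if $T(y,c)=c$.
Let $\Gamma$ be the graph of tagged states, with an $a$-edge from $x$ to $a(x,c)$
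when both are tagged.

By~\eqref{e:tag}, if $a(x,c)$ is tagged then so is $x$. If $\Gamma$ has a path
$u$ from $x$, then the guard of~\eqref{e:rule} evaluates to $c$. Hence
$x\ast_c v=x\ast_c u$, and all states on the path $v$ are tagged. So $\Gamma$
satisfies $\trs$.

\paragraph{Termination}
Let $Z$ be the set of states in the image of $G$. Suppose $\Gamma$ has a finite
closed subgraph $K$ that contains the subgraph induced by the tagged states of
$Z$. This is the case if $\trs$ is locally finite. We show that $H$ is then
finite.

Let $\ell$ bound the lengths of the sides of $\trs$. Let $Y$ be the finite set of
defined values $x\ast_z w$, where $x\in Z\cup K$, $z\in Z$ and $0\le|w|\le\ell$.
Let $H'$ have state set $Y$ and the following transitions of $H$:
\begin{itemize}
\item[(i)] all transitions among states of $Z$;
\item[(ii)] $a(x,c)\to y$ for each $a$-edge $x\to y$ of $K$, and $T(y,c)\to c$
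for each vertex $y$ of $K$;
\item[(iii)] all transitions among states of $Y$ whose second argument is in
$Z\setminus\{c\}$.
\end{itemize}
Suppose one side of an identity is defined in $H'$. Then so is its guard, which
uses only transitions of types (i) and (ii). Hence $x\in Z\cup K$, and the guard
has a value $z\in Z$.

If $z=c$, all states on the path inside the guard are tagged, and so this path
lies in $K$. Since $K$ is closed, both sides are defined by transitions of
type~(ii). If $z\ne c$, both sides are defined in $H$, and all transitions they
use outside the guard are of type~(iii). In either case the two sides agree in
$H'$, because they agree in $H$. So $H'$ is closed, and $H=H'$ by
Lemma~\ref{lem:min}.

\paragraph{Terms}
Consider the automaton on $\{0,1\}$ in which $c$ has value $0$ and all other
transitions are present with value $1$. It satisfies the identities, since no
side is a variable or the constant $c$. If $G$ is the E-graph of a term, then
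$G$, and hence $H$, maps to this automaton. So no state of $H$ is tagged, and the
argument above applies with $K$ empty.

\paragraph{Divergence}
For a rooted graph $K$, let $\enc(K)$ have the vertices of $K$ and a new state
for $c$. The constant $o$ denotes the root, and the other transitions are
$a(x,c)\to x\cdot a$ and $T(x,c)\to c$ for the edges and vertices of $K$.

Let $K_0$ be a path whose saturation $C=\eqsat(\trs,K_0)$ is infinite, and let
$G=\enc(K_0)$. In $\enc(C)$ every defined guard has value $c$, so $\enc(C)$
satisfies the identities in both directions. This gives $H\to\enc(C)$, and hence
homomorphisms $K_0\to\Gamma\to C$ that respect the root. By Lemma~\ref{lem:min},
$\Gamma$ maps onto $C$, so $H$ is infinite.\qed

\end{document}
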